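# Energy Efficiency Fairness under Nonconstant Amplifier Efficiency: Complexity and Approximation Thresholds for the MISO Interference Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how closely the max-min energy efficiency (EE) of a multicell multiple-input single-output downlink can be approached in polynomial time when amplifier efficiency depends on output power. Each base station has $N\ge2$ antennas and serves one user, and we assume $\mathrm P\ne\mathrm{NP}$. For amplifiers whose consumption grows as $p^\beta$ in the output power $p$, with $1/2\le\beta<1$ and an unrestricted power budget, the best achievable approximation ratio lies between $N^{1-\beta}$ and $N^{1-\beta}+3$. For class-B amplifiers without circuit power, the threshold is exactly $\sqrt N$. The upper bounds are attained by a convex relaxation followed by a local rounding step. We also classify all continuous, nondecreasing and efficiently computable consumption curves. An approximation scheme exists for every positive circuit power if and only if the curve is convex. In particular, among amplifiers whose efficiency does not decrease with output power, only those of constant efficiency admit one.**

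***Index Terms*—Energy efficiency, max-min fairness, power amplifier efficiency, approximation algorithm, NP-hardness.**

## I. Introduction

The energy efficiency (EE) of a base station (BS) is the information it delivers per unit of consumed energy. When neighboring BSs share a band, maximizing the smallest EE prevents any one of them from bearing the cost of coordination. For the multiple-input single-output (MISO) downlink, stationary points of such problems have been sought by fractional programming [2] and by successive convex approximation (SCA) [3]. Nguyen, Vu, Juntti and Tran [1] developed decentralized SCA methods.

The computational complexity of the problem was raised in [1] and left open. Its authors examined the limit of dominant circuit power. With several users per cell, they related this limit to an NP-hard multitone problem [4]. With one user per cell, it becomes balancing of signal-to-interference-plus-noise ratios (SINRs), which is solvable in polynomial time [5]. Away from that limit, Huang, Xu and Qiu [6] parameterized the EE Pareto boundary by interference temperatures. General global methods for EE optimization use monotonic optimization or branch and bound [7], [8], and have no polynomial time guarantee.

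The model in [1] gives each power amplifier (PA) a constant efficiency, while noting that this value depends on the operating conditions. In practice, efficiency falls as the output power is backed off. An ideal class-B amplifier, for example, consumes power proportional to the square root of its output [9]. Such models have been used for single-link design [9], [10] and, with SCA, for multicell design [11]. To our knowledge, neither a worst-case approximation guarantee nor an inapproximability result has been published for EE fairness under them.

We provide both for one user per cell and $N\ge2$ antennas per BS.

1. For consumption proportional to $p^\beta$, $1/2\le\beta<1$, a polynomial-time algorithm approaches the ratio $N^{1-\beta}+3$. For a suitable power budget, every ratio below $N^{1-\beta}$ is NP-hard. The additive gap disappears when there is no circuit power and either $N\ge3$ or $\beta=1/2$.
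2. For the same amplifiers, suppose that BSs have at most $N$ antennas and that peak consumption is at most $\Lambda$ times idle consumption. The best ratio is then of order $\min\{N,1+\ln\Lambda\}^{1-\beta}$.
3. For general consumption curves and positive circuit power, convexity is exactly the condition under which an approximation scheme exists for every circuit power, unless $\mathrm P=\mathrm{NP}$.

The relaxation combines semidefinite relaxation [12] with the convex hull of a union [13]. It uses a standard rank-one extraction, found for example in [14], and one rounding rule has weights resembling those of the quadratic transform [15]. The lower bound starts from a coloring theorem of Guruswami and Lee [16]. Deriving load-balancing hardness from coloring is an older idea [17]. The main new steps are a rounding inequality with the sharp dependence on $N$ and a layered network that forces this entire loss.

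Section II sets up the problem, Section III gives the algorithm, and Section IV proves the lower bounds. Section V concludes. Two lemmas are proved in the appendices.

*Notation:* Channels are row vectors and beamformers are column vectors. We write $\|\cdot\|_q$ for the entrywise $\ell_q$ norm of a vector or matrix, $\mathbf V^+$ for the pseudoinverse, $\preceq$ for the semidefinite order, and $\mathbf e_n$ for the $n$th unit vector. Rates are in nats.

## II. System Model and Problem Formulation

There are $B$ BSs with $N$ antennas each. BS $b$ serves the single-antenna user $b$ with beamformer $\mathbf w_b$, and $\mathbf h_{i,b}\in\mathbb C^{1\times N}$ is the channel from BS $i$ to user $b$. With unit noise power, the interference plus noise at user $b$ is
$$I_b=1+\sum_{i\ne b}|\mathbf h_{i,b}\mathbf w_i|^2 .$$

Every antenna has a PA that consumes $c(p)$ to radiate $p$. The curve $c$ is continuous and nondecreasing, with $c(0)=0$. Including the circuit power $P_0\ge0$, a BS using $\mathbf w$ consumes
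$$C(\mathbf w)=P_0+\sum_{n=1}^N c(|w_n|^2). \tag{1}$$
Treating interference as noise, we consider
$$\eta^\star=\max_{\|\mathbf w_b\|_2^2\le P\ \forall b}\ \min_b f_b,\qquad f_b=\frac{\ln\big(1+|\mathbf h_{b,b}\mathbf w_b|^2/I_b\big)}{C(\mathbf w_b)}, \tag{2}$$
where $f_b=0$ if $\mathbf w_b=\mathbf 0$. A linear $c$ gives the problem of [1] with one user per cell.

The *power law* is
$$c(p)=\kappa p^\beta,\qquad \kappa>0,\quad 1/2\le\beta<1, \tag{3}$$
with fixed rational $\kappa$ and $\beta$. Class B corresponds to $\beta=1/2$. Under (3), $C(\mathbf w)=P_0+\kappa\|\mathbf w\|_q^{2\beta}$ with $q=2\beta\in[1,2)$. We allow $P_0=0$ only for this model. The *dynamic range* and the *effective dimension* are
$$\Lambda=\max_{\|\mathbf w\|_2^2\le P}\frac{C(\mathbf w)}{P_0},\qquad d=\min\{N,1+\ln\Lambda\},$$
with $\Lambda=\infty$ if $P_0=0$.

The channels, $P$ and $P_0$ are rational input data. The curve $c$ is fixed and can be evaluated to any number of bits in polynomial time. An algorithm *achieves ratio* $\rho\ge1$ if it always returns feasible beamformers with $\min_b f_b\ge\eta^\star/\rho$. We assume that all direct channels are nonzero, since otherwise $\eta^\star=0$.

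*Remark 1.* Suppose a BS may serve two users, with its sum rate in the numerator as in [1]. For $N\ge3$ and $P_0>0$, every constant ratio is then NP-hard, whatever the amplifier.

Indeed, given a 3-SAT formula, let each variable have a BS with one user per literal, both with channel $\mathbf e_1^T$. Give each clause a BS whose user has unit gain from the first three antennas. Its $n$th antenna also reaches, with gain $M$, the user of the negation of its $n$th literal. A satisfying assignment yields EE $\ln(1+P)/(P_0+c(P))$: serve the true literals, and let each clause use the antenna of a true literal.

Conversely, if all EEs are at least a fixed $\eta>0$, each clause has an antenna radiating at least $\eta P_0/9$. For large $M$, the user it reaches has rate below $\eta P_0/2$. This cannot happen to both users of a variable, so the selected literals are consistent and satisfy the formula. We therefore concentrate on one user per cell.

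## III. Beamforming Design with a Global Guarantee

Throughout this section, either $c$ is convex on $[0,P]$ and $P_0>0$, or $c$ is given by (3). Fix $\varepsilon\in(0,1/2)$ and let $H=\max_b\|\mathbf h_{b,b}\|_2^2$.

### A. Convex Relaxation

For a target $\eta>0$, define
$$\psi(t)=e^{\eta t}-1,\qquad T_b(\mathbf w)=\frac{|\mathbf h_{b,b}\mathbf w|^2}{\psi(C(\mathbf w))},\qquad T_b(\mathbf 0)=0 .$$
Then $f_b\ge\eta$ if and only if $T_b(\mathbf w_b)\ge I_b$. Thus $T_b$ is the interference plus noise that a beam can tolerate. The relaxation lets each BS mix several beams and imposes this inequality on the averages.

For $\mathbf W\succeq0$, put
$$\hat C(\mathbf W)=\begin{cases}P_0+\sum_n c(W_{nn}), & c\text{ convex},\\ P_0+\kappa\|\mathbf W\|_q^{\beta}, & c\text{ given by (3)}.\end{cases}$$
On $\{\operatorname{tr}\mathbf W\le P\}$, this function has convex sublevel sets and satisfies
$$\hat C(\mathbf w\mathbf w^H)=C(\mathbf w),\qquad \mathbf w\mathbf w^H\preceq\mathbf W\ \Rightarrow\ C(\mathbf w)\le\hat C(\mathbf W). \tag{4}$$
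For convex $c$, the implication follows from $|w_n|^2\le W_{nn}$. For (3), choose $\mathbf x$ of unit dual norm with $\mathbf x^H\mathbf w=\|\mathbf w\|_q$. Hölder's inequality gives $\|\mathbf w\|_q^2\le\mathbf x^H\mathbf W\mathbf x\le\|\mathbf W\|_q$.

Let $C_{\min}=P_0$ if $P_0>0$, and $C_{\min}=\kappa(\eta\kappa/H)^{\beta/(1-\beta)}$ otherwise. Every beam with EE at least $\eta$ consumes at least $C_{\min}$. For $P_0=0$, this follows from $\eta\kappa\|\mathbf w\|_q^{2\beta}\le H\|\mathbf w\|_q^2$.

Take levels $L_j=(1+\varepsilon)^jC_{\min}$, $j=1,\dots,J$, stopping when $L_J\ge P_0+Nc(P)$, and let
$$\mathcal K_j=\{\mathbf W\succeq0:\ \operatorname{tr}\mathbf W\le P,\ \hat C(\mathbf W)\le L_j\}.$$
The relaxation is the convex program
$$\begin{aligned}\max\quad&\min_b\Big\{\sum_j\frac{\mathbf h_{b,b}\mathbf W_{bj}\mathbf h_{b,b}^H}{\psi(L_j)}-1-\sum_{i\ne b}\sum_j\mathbf h_{i,b}\mathbf W_{ij}\mathbf h_{i,b}^H\Big\}\\ \text{subject to}\quad&\mathbf W_{bj}\in\pi_{bj}\mathcal K_j,\quad\pi_{bj}\ge0,\quad\textstyle\sum_j\pi_{bj}\le1 .\end{aligned} \tag{5}$$

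**Lemma 1.** *If $\eta^\star\ge(1+\varepsilon)\eta$, the value of (5) is nonnegative. From any feasible point of value at least $-\varepsilon$, one obtains beams with $\|\mathbf w_{bj}\|_2^2\le P$ such that*
$$\tau_b\triangleq\sum_j\pi_{bj}T_b(\mathbf w_{bj})\ge(1-\varepsilon)\Big(1+\sum_{i\ne b}\mathbf h_{i,b}\mathbf V_i\mathbf h_{i,b}^H\Big), \tag{6}$$
*where $\mathbf V_i=\sum_j\pi_{ij}\mathbf w_{ij}\mathbf w_{ij}^H$.*

*Proof.* Given an optimal solution of (2), let BS $b$ put unit weight on a level with $C(\mathbf w_b)\le L_j\le(1+\varepsilon)C(\mathbf w_b)$, and set $\mathbf W_{bj}=\mathbf w_b\mathbf w_b^H$. Its SINR is at least $\psi(L_j)$, which proves the first claim.

For the second, write $\mathbf h=\mathbf h_{b,b}$ and set
$$\mathbf w_{bj}=\frac{\mathbf W_{bj}\mathbf h^H}{\sqrt{\pi_{bj}\,\mathbf h\mathbf W_{bj}\mathbf h^H}}, \tag{7}$$
or $\mathbf w_{bj}=\mathbf 0$ if the denominator vanishes. Then $\pi_{bj}|\mathbf h\mathbf w_{bj}|^2=\mathbf h\mathbf W_{bj}\mathbf h^H$, and the Cauchy–Schwarz inequality gives $\pi_{bj}\mathbf w_{bj}\mathbf w_{bj}^H\preceq\mathbf W_{bj}$. Hence the beam meets the budget, and $C(\mathbf w_{bj})\le L_j$ by (4). The tolerance has not decreased and no interference term has increased. Since interference plus noise is at least one, (6) follows. ∎

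### B. Local Rounding

Each BS now replaces its mixture by one beam $\mathbf u$ with $\mathbf u\mathbf u^H\preceq\mathbf V_b$. Such a beam meets the budget and causes no user more interference than the mixture.

Drop the index $b$, and discard terms with $\pi_j=0$ or $\mathbf h\mathbf w_j=0$. By (7), $\mathbf h\mathbf w_j=\sqrt{y_j}$ for some $y_j>0$. Number the beams so that $\omega_j=\|\mathbf w_j\|_q^2/y_j$ is nondecreasing (any order will do for convex $c$), and define
$$S_j=\sum_{i\le j}\pi_iy_i,\qquad n_j=\mathbf w_j^H\mathbf V^+\mathbf w_j .$$
The number of antennas enters through
$$\sum_j\pi_jn_j=\operatorname{rank}\mathbf V\le N. \tag{8}$$

The BS forms the following candidates. Only the first is needed for convex $c$.

- The beam $\mathbf u_0=\sum_j\alpha_j\sqrt{\pi_j}\,\mathbf w_j$, where $\alpha_j>0$ is proportional to $\sqrt{\pi_jy_j}/\psi(C(\mathbf w_j))$ and $\sum_j\alpha_j^2=1$.
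- For each $j$, the beam $\mathbf u_j$ obtained as follows. Take whichever of
$$\mathbf m_j=S_j^{-1/2}\sum_{i\le j}\pi_i\sqrt{y_i}\,\mathbf w_i\qquad\text{and}\qquad\mathbf w_j/\sqrt{n_j}$$
has the larger signal power. If that power exceeds $y_j$, scale the beam down until it equals $y_j$.
- For each $j$, the beam $\mathbf u_j'=\mathbf w_j/\sqrt{\tilde n_j}$, where $\tilde n_j=\max\{n_j,N^{-(1-\beta)/\beta}\}$.

**Lemma 2.** *Every candidate satisfies $\mathbf u\mathbf u^H\preceq\mathbf V$. In each of the following cases, some candidate satisfies*
$$|\mathbf h\mathbf u|^2\ge\tau\,\psi\big(C(\mathbf u)/\rho\big): \tag{9}$$

*(i) $c$ is convex, and $\rho=1$;*

*(ii) $c$ is given by (3), and $\rho=d^{1-\beta}+3$;*

*(iii) $c$ is given by (3), $P_0=0$, either $N\ge3$ or $(N,\beta)=(2,1/2)$, and $\rho=N^{1-\beta}$;*

*(iv) $c$ is given by (3), $\beta=1/2$, $P_0>0$, and $\rho=(1+\sqrt\Lambda)/2$.*

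Appendix A contains the proof.

### C. Algorithm and Performance

Let $\eta_{\rm lo}>0$ be the value of an explicit feasible point, such as scaled maximum ratio transmission. An upper bound on $\eta^\star$ is $\eta_{\rm hi}=HP/P_0$, or $HP^{1-\beta}/\kappa$ if $P_0=0$.

---

**Algorithm 1** Relaxation and local rounding

1. For every $\eta$ on a geometric grid of ratio $1+\varepsilon$ covering $[\eta_{\rm lo}/(1+\varepsilon),\eta_{\rm hi}]$, solve (5) to additive accuracy $\varepsilon$.
2. Keep the largest $\eta$ whose computed value is at least $-\varepsilon$.
3. Each BS extracts the beams (7) and forms its candidates.
4. Each BS transmits the candidate that maximizes $\ln(1+|\mathbf h\mathbf u|^2/\tau)/C(\mathbf u)$.

---

**Theorem 1.** *In each case of Lemma 2, Algorithm 1 achieves ratio $(1+O(\varepsilon))\rho$ in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* By Lemma 1, the retained target satisfies $\eta\ge\eta^\star/(1+\varepsilon)^2$. The selected beams satisfy (9), so by (6) user $b$ has SINR at least $(1-\varepsilon)\psi(C(\mathbf u_b)/\rho)$. Concavity of the logarithm gives $f_b\ge(1-\varepsilon)\eta/\rho$.

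The numbers of targets and levels are polynomial. The feasible set of (5) has a polynomial-time weak membership test. It contains a ball around the point where every $\pi_{bj}=1/(2J)$ and every $\mathbf W_{bj}$ is a small multiple of the identity. This radius, an outer radius and the Lipschitz constant of the objective have bounds of polynomial bit length. The ellipsoid method therefore solves (5) to the required accuracy in polynomial time [18, Ch. 4], and a small move toward the center restores exact feasibility.

The matrices $\mathbf w_j\mathbf w_j^H$ are rational, so the $n_j$ can be computed exactly. The selected beam has EE bounded below as above, so its signal power and consumption are at least $2^{-\mathrm{poly}}$. Evaluating the remaining formulas to polynomially many bits thus costs only another factor $1+\varepsilon$. ∎

Case (iv) is useful when circuit power is substantial. If a class-B BS consumes at most twice its idle power, the ratio is below $1.21$ for small $\varepsilon$.

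Steps 3 and 4 require only local information. Program (5) couples the BSs through interference powers and a common objective value, so the splitting in [1] applies to it without an outer SCA loop. The time bound in Theorem 1 refers to the centralized solver.

## IV. Complexity Analysis

### A. Approximation Threshold for Power-Law Amplifiers

We use the following consequence of [16, Theorem 1.1].

**Fact 1** (Guruswami and Lee). *For fixed integers $Q,N\ge2$, it is NP-hard to distinguish the following cases for a $QN$-uniform hypergraph.*

- *Yes: there is an $N$-coloring in which every edge has at least $Q-1$ vertices of each color.*
- *No: every $N$-coloring has a monochromatic edge.*

In the first case, no color occurs more than $Q+N-1$ times in an edge.

**Theorem 2.** *Fix a power law (3), $P_0\ge0$, $N\ge2$ and $1\le\rho<N^{1-\beta}$. There is a budget $P$ for which achieving ratio $\rho$ in (2) is NP-hard.*

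*Moreover, there is a constant $\gamma_\beta>0$ with the following property. On instances with at most $N$ antennas and dynamic range at most $\Lambda$, achieving ratio $\gamma_\beta\min\{N,1+\ln\Lambda\}^{1-\beta}$ is NP-hard whenever this number exceeds one.*

*Proof.* Fix a small $\delta>0$.

*1) A link that gains little from combining antennas:* Choose an integer $R>1$, depending only on $\beta$ and $\delta$, such that
$$\frac{2R^{-(1-\beta)/2}}{1-R^{-(1-\beta)}}\le\delta .$$
Choose a rational $R_1$ with $P_0/\delta\le\kappa R_1^{2\beta}\le2P_0/\delta$, or $R_1=1$ if $P_0=0$. Put $R_n=R^{n-1}R_1$ and $P=R_N^2$. Every direct channel is
$$\mathbf h=\theta\sqrt\kappa\,\big(R_1^{\beta-1},\dots,R_N^{\beta-1}\big),$$
where $\theta>0$ is so small that $\|\mathbf h\|_2^2P\le\delta$. Each beam $\mathbf w=R_n\mathbf e_n$ is feasible and satisfies
$$|\mathbf h\mathbf w|^2\ge\theta^2C(\mathbf w)/(1+\delta). \tag{10}$$

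For any $\mathbf w\ne\mathbf 0$, let $a=a(\mathbf w)=\max_n|w_n|^2/R_n^2$, $s=\|\mathbf w\|_\infty$ and $t_n=\sqrt aR_n/s$. Since $|w_n|\le\min\{\sqrt aR_n,s\}$,
$$|\mathbf h\mathbf w|\le\theta\sqrt\kappa\,a^{(1-\beta)/2}s^\beta\sum_n\min\{t_n^\beta,t_n^{\beta-1}\}.$$
Each summand is at most $e^{-(1-\beta)|\ln t_n|}$, and the numbers $\ln t_n$ have spacing $\ln R$. The one nearest zero contributes at most one. The $i$th one on either side of it has absolute value at least $(i-\frac12)\ln R$. The sum is therefore at most $1+\delta$. As $\kappa s^{2\beta}\le C(\mathbf w)$, we obtain
$$|\mathbf h\mathbf w|^2\le(1+\delta)^2\theta^2a(\mathbf w)^{1-\beta}C(\mathbf w). \tag{11}$$

*2) The network:* Take $Q\ge N/\delta$ and a hypergraph $(\mathcal V,\mathcal E)$ from Fact 1. Choose a constant $D$ with
$$(1+\delta)^D\beta N^{\beta-1}>R^{2(N-1)(1-\beta)}. \tag{12}$$
Form a rooted tree of depth $D$ in which each internal node has one child for each pair $(e,n)\in\mathcal E\times\{1,\dots,N\}$. Every node holds one link for each vertex in $\mathcal V$. The network has polynomial size.

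If $v\in e$, BS $v$ of a node reaches every user of its child $(e,n)$ through the channel
$$\sqrt{\frac{1-\beta}{\beta Q}}\ \frac{\mathbf e_n^T}{R_n}.$$
All other cross channels vanish. Users at the root have $I=1$, and users in child $(e,n)$ have
$$I=1+\frac{1-\beta}{\beta Q}\sum_{v\in e}\frac{|w_{v,n}|^2}{R_n^2}, \tag{13}$$
where the $\mathbf w_v$ are the beams of the parent.

*3) The Yes case:* In every node, let a vertex of color $n$ transmit $R_n\mathbf e_n$. By (13), every user has $I\le(1+\delta)/\beta$. Since $\ln(1+x)\ge x/(1+\delta)$ for $0\le x\le\delta$, (10) gives
$$\eta^\star\ge\beta\theta^2/(1+\delta)^3. \tag{14}$$

*4) The No case:* Suppose that every EE is at least $(1+\delta)^3\beta\theta^2N^{\beta-1}$. By (11) and $\ln(1+x)\le x$, every link satisfies
$$a(\mathbf w)^{1-\beta}\ge(1+\delta)\beta N^{\beta-1}I. \tag{15}$$
For a node, let $A$ be the minimum of $a(\mathbf w_v)$ over its links. At the root, $A^{1-\beta}\ge\beta N^{\beta-1}$.

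At an internal node, color each vertex $v$ by an antenna attaining the maximum in $a(\mathbf w_v)$. Some edge $e$ is monochromatic, say of color $n$. By (13) and the weighted arithmetic-geometric mean inequality, every user in child $(e,n)$ has
$$\beta I\ge\beta+(1-\beta)NA\ge(NA)^{1-\beta}.$$
By (15), this child has a value of $A^{1-\beta}$ at least $1+\delta$ times that of its parent. After $D$ steps, (12) contradicts the bound $A\le P/R_1^2=R^{2(N-1)}$. Hence
$$\eta^\star<(1+\delta)^3\beta\theta^2N^{\beta-1}. \tag{16}$$

*5) The gap:* The bounds (14) and (16) differ by the factor $N^{1-\beta}/(1+\delta)^6$. The nonzero channel entries take finitely many positive values, independent of the hypergraph. Replacing them by close rationals changes (10), (11) and (13) by factors arbitrarily near one. Taking $\delta$ small proves the first assertion.

For the second, fix $\delta$ and $P_0>0$. The construction with $k$ antennas has dynamic range at most $1+2kR^{2\beta(k-1)}/\delta\le e^{Kk}$, where $K$ depends only on $\beta$ and $\delta$. Use $k=\min\{N,\lfloor(\ln\Lambda)/K\rfloor\}$. If $k\ge2$, the gap is at least a constant times $\min\{N,1+\ln\Lambda\}^{1-\beta}$. If $k<2$, this minimum is bounded, and the assertion is vacuous for small $\gamma_\beta$. ∎

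Define the *approximation threshold* as the infimum of the ratios achievable in polynomial time. Theorems 1 and 2 give the following result.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. Fix a power law (3), $P_0\ge0$ and $N\ge2$, and let $P$ be part of the input. The approximation threshold of (2) lies in*
$$\big[N^{1-\beta},\ N^{1-\beta}+3\big].$$
*It equals $N^{1-\beta}$ if $P_0=0$ and either $N\ge3$ or $\beta=1/2$.*

### B. A Dichotomy over Consumption Curves

Theorem 2 uses a wide range of output powers. We next show that even a small departure from convexity, on a fixed range, rules out an approximation scheme.

**Theorem 3.** *Fix $N\ge2$, $P>0$ and a curve $c$ as in Section II.*

*(a) If $c$ is convex on $[0,P]$, then (2) with $P_0>0$ has a fully polynomial-time approximation scheme.*

*(b) Otherwise, for every sufficiently large $P_0$ there is a $\rho>1$ such that achieving ratio $\rho$ is NP-hard. If $c(p)/p$ is nonincreasing and nonconstant on $(0,P]$, this holds for every $P_0>0$.*

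Consider a link with one very strong antenna, which causes interference, and one ordinary antenna, which causes none. If the strong antenna delivers signal power $x$ at negligible cost, the low-SINR tolerance of the link is proportional to
$$F(x)=\max_{0\le r\le\sqrt P}\frac{(\sqrt x+r)^2}{P_0+c(r^2)}. \tag{17}$$
The following lemma, proved in Appendix B, lets us use this link as a switch.

**Lemma 3.** *For $c$ and $P_0$ as in Theorem 3(b), there are $\sigma,\lambda,\Delta>0$ and $0\le x_L<x_H\le x_H'$ such that*
$$\begin{aligned}&F(x)\le\sigma+\lambda x\quad(0\le x\le x_H), &&F(x_L)=\sigma+\lambda x_L,\\ &F(x_H')=\sigma+\lambda x_H'+\Delta, &&x_L+2x_H'<3x_H .\end{aligned} \tag{18}$$

*Proof of Theorem 3.* Part (a) is case (i) of Theorem 1. For (b), divide $C$ by $P_0$, so that $P_0=1$, and apply Lemma 3. We reduce from 3-SAT with three distinct literals per clause. We first work with the linearized efficiency
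$$g_b=\frac{|\mathbf h_{b,b}\mathbf w_b|^2}{I_bC(\mathbf w_b)}$$
and allow different positive noise powers.

*1) The network:* Only two antennas have nonzero channels. For a large constant $M$, call $M^2|w_n|^2$ the *output* of antenna $n$. A cross channel supported on that antenna can deliver any fixed positive multiple of this output to another user. We use the links in Table I.

**Table I. Links in the reduction**

| Link | One for each | Direct channel | Outputs | Interference plus noise |
|---|---|---|---|---|
| Chooser | variable, with literals $\ell,\bar\ell$ | $(M,M)$ | $z_\ell,z_{\bar\ell}$ on antennas 1, 2 | $1$ |
| Switch | literal $\ell$ | $(M,1)$ | $x_\ell$ on antenna 1 | $\sigma/2+\lambda v_\ell+\Delta z_\ell$ |
| Relay | literal $\ell$ | $(M,0)$ | $v_\ell$ on antenna 1 | $\sigma/(2\lambda)+x_\ell$ |
| Monitor | clause | $(m,0)$ | none | $1+\sum_{\ell\text{ in the clause}}x_\ell$ |

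Here $m^2F(0)=1+x_L+2x_H'$. By (18), we can fix $t\in(0,1)$, independently of $M$ and the formula, such that
$$(1-t^2)(\sigma+\lambda x_H)<t^2\Delta/4,\qquad 1+x_L+2x_H'<t(1+3x_H). \tag{19}$$

*2) Satisfiable formulas:* Set $(z_\ell,x_\ell)=(0,x_L)$ for true literals and $(1,x_H')$ for false ones. Set $v_\ell=\sigma/(2\lambda)+x_\ell$. By (18), each switch then has interference plus noise $F(x_\ell)$. It uses a maximizer of (17) on its second antenna, reduced if necessary to meet the budget. Each monitor uses, on its first antenna, a maximizer of (17) for $x=0$.

Every clause contains a true literal, so every monitor has $g_b\ge1$. The powers producing the outputs are $O(M^{-2})$. By continuity of $c$, all other $g_b$ tend to one as $M\to\infty$, uniformly over formulas. Fix $M$ so that $\min_bg_b\ge(1+t)/2$.

*3) Recovering an assignment:* Suppose that $\min_bg_b\ge t$. Since $C\ge1$, each chooser has $(\sqrt{z_\ell}+\sqrt{z_{\bar\ell}})^2\ge t$. Select one of its literals with $z_\ell\ge t/4$ and declare it false.

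The corresponding relay has $v_\ell\ge t(\sigma/(2\lambda)+x_\ell)$. The switch has $|\mathbf h\mathbf w|^2/C(\mathbf w)\le F(x_\ell)$, and therefore
$$F(x_\ell)\ge t^2(\sigma+\lambda x_\ell+\Delta/4).$$
By (18) and (19), this forces $x_\ell>x_H$. A clause with three false literals would give its monitor
$$g_b\le\frac{1+x_L+2x_H'}{1+3x_H}<t .$$
The assignment thus satisfies the formula.

*4) Returning to (2):* Normalize each noise power by rescaling the channels into that user. Then multiply all direct channels by $\theta$. As $\theta\to0$, $f_b/\theta^2$ tends to the original $g_b$, uniformly over formulas and feasible beams. A small constant $\theta$ therefore preserves a constant gap. There are four link types, each with at most three interferers, so close rational approximations of the constants preserve the gap as well. ∎

*Remark 2.* In the limit of dominant circuit power considered in [1], problem (2) becomes tractable for every amplifier. Theorem 3 shows that this need not hold at any finite circuit power. If the PA efficiency is nondecreasing and nonconstant, the problem is NP-hard for every $P_0>0$, although its approximation threshold tends to one as $P_0$ grows with $P$ and $N$ fixed.

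## V. Conclusion

With one user per cell and at least two antennas, the consumption curve of the amplifier determines the complexity of EE fairness. Convex curves admit an approximation scheme at every positive circuit power, and every other curve is hard to approximate at some circuit power. For power laws with $1/2\le\beta<1$, relaxation followed by local rounding comes within an additive three of the best possible ratio. It is optimal for class-B amplifiers without circuit power.

These are worst-case results. The instances in Theorem 2 have low SINRs and widely spread antenna gains, and we make no hardness claim for typical fading channels. The exact threshold for positive circuit power remains open within the interval of Corollary 1.

## Appendix A
## Proof of Lemma 2

If $\sum_j|\alpha_j|^2\le1$ and $\mathbf u=\sum_j\alpha_j\sqrt{\pi_j}\mathbf w_j$, then $|\mathbf g\mathbf u|^2\le\mathbf g\mathbf V\mathbf g^H$ for every row vector $\mathbf g$. This covers $\mathbf u_0$ and $\mathbf m_j$. Since $\mathbf w_j$ lies in the range of $\mathbf V$, we also have $|\mathbf g\mathbf w_j|^2\le n_j\,\mathbf g\mathbf V\mathbf g^H$. Every candidate therefore satisfies $\mathbf u\mathbf u^H\preceq\mathbf V$.

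Write $C_j=C(\mathbf w_j)$, so that $\tau=\sum_j\pi_jy_j/\psi(C_j)$.

*Cases (i) and (iv).* Let $Z^2=\sum_j\pi_jy_j/\psi(C_j)^2$. Then $\mathbf h\mathbf u_0=\tau/Z$ and $\sum_j\alpha_j^2\psi(C_j)=\tau/Z^2$. By convexity of $\psi$,
$$|\mathbf h\mathbf u_0|^2=\tau\sum_j\alpha_j^2\psi(C_j)\ge\tau\psi\Big(\sum_j\alpha_j^2C_j\Big).$$
It suffices to prove $C(\mathbf u_0)\le\rho\sum_j\alpha_j^2C_j$. For every seminorm, the triangle and Cauchy–Schwarz inequalities give
$$\|\mathbf u_0\|^2\le\sum_j\alpha_j^2\|\mathbf w_j\|^2. \tag{20}$$
Applying (20) to each coordinate and using convexity and monotonicity of $c$ proves (i).

For (iv), let $\bar s$ be the largest feasible $\ell_1$ norm, so that $\kappa\bar s=(\Lambda-1)P_0$. Define $x\ge0$ by $x^2\bar s=\sum_j\alpha_j^2\|\mathbf w_j\|_1$. By (20), $\|\mathbf u_0\|_1\le x\bar s$. Hence
$$\frac{C(\mathbf u_0)}{\sum_j\alpha_j^2C_j}\le\frac{1+(\Lambda-1)x}{1+(\Lambda-1)x^2}\le\frac{1+\sqrt\Lambda}{2},$$
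where the middle expression is maximized at $x=1/(1+\sqrt\Lambda)$.

*Case (iii).* Suppose that every $\mathbf u_j'$ violates (9). We have $C(\mathbf u_j')=\tilde n_j^{-\beta}C_j$ and $\tilde n_j^{-\beta}\le\rho$. Since $\psi(st)\le s\psi(t)$ for $s\in[0,1]$,
$$\frac{y_j}{\psi(C_j)}<\tau\Big(\frac{\tilde n_j}{N}\Big)^{1-\beta}\le\tau\Big(\beta+(1-\beta)\frac{n_j}{N}\Big). \tag{21}$$
If $\tilde n_j=n_j$, the last step is the arithmetic-geometric mean inequality. Otherwise, it follows from $N^{-x}\le1/(1+x)=\beta$, where $x=(1-\beta)/\beta$. This holds for $N\ge3$ and for $(N,x)=(2,1)$. Multiplying (21) by $\pi_j$, summing and using (8) gives $\tau<\tau$, a contradiction.

*Case (ii).* Suppose that every $\mathbf u_j$, $j\ge1$, violates (9). Put
$$G_j=C_j-P_0,\qquad\chi(G)=\tau\psi\Big(\frac{P_0+G}{\rho}\Big),\qquad\chi_0=\chi(0),\qquad\chi_j=\chi(G_j).$$
The function $\chi$ is convex and strictly increasing. Since $\rho\ge3$,
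$$\tau\psi(C_j)=\tau\big[(1+\chi_j/\tau)^\rho-1\big]\ge\rho\chi_j(1+\chi_j/\tau).$$
The formula for $\tau$ then gives
$$\rho\le\sum_j\pi_jt_j,\qquad t_j\triangleq\frac{y_j}{\chi_j(1+\chi_j/\tau)}. \tag{22}$$
We show that this sum is less than $d^{1-\beta}+3$.

We have $|\mathbf h\mathbf m_j|^2=S_j$. By the ordering of the beams,
$$\|\mathbf m_j\|_q\le S_j^{-1/2}\sum_{i\le j}\pi_iy_i\sqrt{\omega_i}\le\sqrt{\omega_jS_j}.$$
Thus $\mathbf u_j$ has signal power $z=\min\{y_j,\max\{S_j,y_j/n_j\}\}$ and satisfies $\|\mathbf u_j\|_q^2\le\omega_jz$. Its failure implies
$$z<\chi\big(G_j(z/y_j)^\beta\big). \tag{23}$$
Inequality (23) also holds trivially for $0<z\le\chi_0$. It therefore holds for $z=\min\{y_j,\xi_j\}$, where
$$\xi_j=\max\{S_j,\ y_j/n_j,\ \chi_0\}.$$

If $y_j\le\xi_j$, then (23) gives $t_j<1$. These indices contribute less than one to the sum in (22).

Let $\mathcal J$ contain the other indices. For $j\in\mathcal J$, put $Z_j=(y_j/\xi_j)^\beta>1$. By (23) and convexity, $\xi_j<\chi_0+(\chi_j-\chi_0)/Z_j$, so
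$$\chi_j>Z_j\xi_j-(Z_j-1)\chi_0\ge\xi_j. \tag{24}$$
It follows that
$$\frac1{\chi_j}-\frac1{Z_j\xi_j}\le\frac{(Z_j-1)\chi_0}{Z_j\xi_j\chi_j}\le\frac{\chi_0}{\xi_j^2}.$$
Together with $1+\chi_j/\tau\ge(1+\xi_j/\tau)^{1-\beta}$, this yields
$$t_j\le r_j^{1-\beta}+\frac{y_j\chi_0}{\xi_j^2},\qquad r_j\triangleq\frac{y_j}{\xi_j(1+\xi_j/\tau)}. \tag{25}$$

Since $r_j\le n_j$, (8) gives $\sum_{\mathcal J}\pi_jr_j\le N$. If $P_0=0$, then $d=N$ and $\chi_0=0$, so the second term of (25) vanishes.

If $P_0>0$, set $S_0=0$ and $\zeta(S)=\max\{S,\chi_0\}$. The disjoint intervals $(S_{j-1},S_j]$ have lengths $\pi_jy_j$, and $\zeta\le\xi_j$ on the $j$th one. Hence
$$\sum_{\mathcal J}\frac{\pi_jy_j\chi_0}{\xi_j^2}\le\int_0^\infty\frac{\chi_0\,dS}{\zeta(S)^2}=2. \tag{26}$$
By (24), the intervals indexed by $\mathcal J$ lie below $\bar\chi=\tau\psi(\Lambda P_0/\rho)$. With $x=\eta P_0/\rho$, we obtain
$$\sum_{\mathcal J}\pi_jr_j\le\int_0^{\bar\chi}\frac{dS}{\zeta(1+\zeta/\tau)}\le1+\ln\frac{1-e^{-\Lambda x}}{1-e^{-x}}\le1+\ln\Lambda .$$

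In both cases $\sum_{\mathcal J}\pi_jr_j\le d$, so Hölder's inequality gives $\sum_{\mathcal J}\pi_jr_j^{1-\beta}\le d^{1-\beta}$. The sum in (22) is therefore less than $1+d^{1-\beta}+2=\rho$, a contradiction. ∎

## Appendix B
## Proof of Lemma 3

If $c$ is convex and $c(0)=0$, then $c(p)/p$ is nondecreasing. So $c$ is nonconvex under either hypothesis of Theorem 3(b). Choose $p_0$ where $c$ exceeds its convex envelope on $[0,P]$. There is a line $\alpha_0+\mu p$ that lies below $c$, lies strictly below it at $p_0$, and touches it at points $p_1<p_0<p_2$. Since $c(p_2)\ge c(p_0)$, we have $\mu>0$.

Put $\alpha=P_0+\alpha_0$, which is positive for large $P_0$. If $c(p)/p$ is nonincreasing, then $\alpha_0\ge0$: either $p_1=0$ and $\alpha_0=0$, or $\alpha_0/p_1\ge\alpha_0/p_2$. In that case $\alpha>0$ for every $P_0>0$.

We first show that $F$ is not concave. By the Cauchy–Schwarz inequality,
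$$(\sqrt x+r)^2\le\Big(\frac x\alpha+\frac1\mu\Big)(\alpha+\mu r^2),$$
with equality exactly when $\mu r\sqrt x=\alpha$. Hence $E(x)=F(x)-x/\alpha$ is at most $1/\mu$. Write $x(p)=\alpha^2/(\mu^2p)$ for $p\in(0,P]$. Then $E(x(p))=1/\mu$ exactly when the line touches $c$ at $p$. In particular,
$$x(p_2)<x(p_0),\qquad E(x(p_2))>E(x(p_0)).$$

If $F$ were concave, $E$ would decrease beyond $x(p_0)$ and tend to $-\infty$. For $p_1>0$, this contradicts $E(x(p_1))=1/\mu$. For $p_1=0$, we have $\alpha=P_0$, and taking $r=0$ in (17) gives $E\ge0$, again a contradiction.

The function $F$ is continuous and strictly increasing, with $F(0)>0$. Since it is not concave, on some interval $[0,X]$ it lies below a line that touches it at $x'<x''$ and is strictly above it at some $\bar x\in(x',x'')$. This line has slope $\lambda_0>0$. For $\lambda\in(0,\lambda_0)$ close enough to $\lambda_0$, the function $E_\lambda(x)=F(x)-\lambda x$ satisfies
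$$E_\lambda(\bar x)<E_\lambda(x'),\qquad\sigma\triangleq\max_{[0,\bar x]}E_\lambda<E_\lambda(x'').$$
Thus $\sigma\ge F(0)>0$, and this maximum is attained at some $x_L<\bar x$.

Let $x_H=\inf\{x\ge0:E_\lambda(x)>\sigma\}$, so that $x_H\ge\bar x>x_L$. Choose $x_H'\ge x_H$ with $E_\lambda(x_H')>\sigma$, close enough to $x_H$ that $x_L+2x_H'<3x_H$. Setting $\Delta=E_\lambda(x_H')-\sigma$ gives (18). ∎
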